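# When Can Prototypes Replace Raw Data? A Worst-Case Threshold for Federated Learning across Private Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototype-based federated learning (FL) aims to let clients with different, private models learn from one another through short messages and without a public dataset. We study how much data this requires in the worst case, assuming a common distribution on $D$-bit inputs, shared randomness and unbounded computation. Suppose that every model can be described in $s$ bits and that the class a client trains has VC dimension $d$. Consider realizable binary classification to small error $\varepsilon$ by a client with few labels, where $dD/\varepsilon\le s\le 2^{cD}$ for a small constant $c$. Let $w$ be the smaller of the client's number of unlabeled inputs and the federation's number of labeled examples.

If $w\le s$, every interactive protocol needs $\Omega(dD/\varepsilon)$ bits, which is the cost of sending a raw training set. If $w\gtrsim sD/\varepsilon^2$, one message of class prototypes with $O(d\log^2(1/\varepsilon))$ bits suffices, whatever the client's architecture. For fixed $\varepsilon$, the saving over raw data is unbounded as soon as $w/s$ and $D$ tend to infinity, so the threshold is at the description length of the models. The prototype protocol also handles many clients, many classes and noisy labels, up to a constant factor in the error. It rests on showing that clients can compute nearly the same synthetic distribution from independent samples without communicating.

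## 1 Introduction

Federated learning lets clients benefit from one another's data while keeping those data local. Parameter averaging (McMahan et al. 2017) achieves this when all clients use one architecture, with messages as long as the model. When architectures differ, the usual substitute is distillation, which compares the models on a public dataset (Li and Wang 2019; Lin et al. 2020).

FedProto (Tan et al. 2022) proposed doing without both a shared architecture and public data. Each client keeps its own model and sends one mean embedding per class, so the message length does not grow with the model. The analysis of Tan et al. controls the gradients of each local objective. It leaves open the question that motivates the method: *can a client whose model is unknown to the others acquire their knowledge through short messages?*

Consider a client with a large private encoder and a linear head of dimension $d$. About $d/\varepsilon$ labeled examples would train the head to error $\varepsilon$, and sending them costs about $dD/\varepsilon$ bits. A shorter message must use something that both sides already know. Here the two sides share neither examples nor features. They share an input distribution, but each knows it only through its own sample.

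We show that the worst-case value of this common knowledge depends on how the sample sizes compare with the description length $s$ of the models. Below $s$ samples, it saves at most a constant factor. Sufficiently far above $s$, it replaces a public dataset, and class prototypes of length nearly linear in $d$ can teach every architecture at once.

Our contributions are as follows. All assume a common input distribution and shared randomness, and none restricts computation.

- We give a one-round prototype protocol for private model classes. With $K$ classes and $O(K^2(s+\log K)D/\varepsilon^2)$ unlabeled inputs per client, its messages have $O(Kd\log^2(K/\varepsilon))$ bits. Each client's error is at most $\varepsilon$ plus a constant times the sum of its best achievable error and the senders' error (Theorem 1).
- We prove a lower bound for all interactive protocols in the realizable binary setting. When $w\le s\le 2^{cD}$ and the other resources are small compared with $s$, a budget of $B$ bits is worth only $O(B/D)$ labeled examples. This holds already for linear heads on ReLU encoders, and it is tight (Theorem 2 and Corollary 1).
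- In the same setting, we show that savings begin at a sample size linear in $s$, with no factor of $D$. This locates the threshold for each fixed small $\varepsilon$ (Theorem 3 and Corollary 2).

## 2 Related Work

### Heterogeneous Federated Learning

Afonin and Karimireddy (2022) analyze model-agnostic distillation for kernel regression and identify limits of several specific schemes. Dubey and Huo (2026) obtain rates for bandwidth-limited distillation on shared probe inputs. We allow arbitrary protocols and assume no shared inputs.

Distributed PAC learning was developed by Balcan et al. (2012), Daumé et al. (2012) and Kane et al. (2019). In these works all parties know the hypothesis class, and boosting makes realizable communication logarithmic in $1/\varepsilon$. Our lower bound shows that this saving can disappear when the class is private.

The closest model is communication with contextual uncertainty (Ghazi et al. 2016), where the sender knows only an approximation of the receiver's function. Their protocol compares functions at jointly sampled points, and their lower bound uses parities and a spectral estimate. Both ideas have counterparts here. However, their input distribution is known to both parties, and our question is how many private samples can replace that knowledge.

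Our lower bound also uses the direct-sum method of information complexity (Bar-Yossef et al. 2004; Barak et al. 2010). Lemma 3 is a spectral relative of the discrepancy bound of Braverman and Weinstein (2012).

### Prototype Learning and Synthetic Data

Successors of FedProto train the global prototypes (Zhang et al. 2024) or align relations between classes (Wu et al. 2026; Ma et al. 2026). Our lower bound covers these methods, since it does not restrict what messages contain. Matching class means of random embeddings is used in dataset condensation (Zhao and Bilen 2023). Recovering a member of a low-complexity set from Gaussian measurements is standard in compressed sensing (Bora et al. 2017).

Our synthetic distribution is a regularized maximum-entropy fit (Dudík, Phillips, and Schapire 2007), related to private data release (Hardt, Ligett, and McSherry 2012). Agreement between runs on independent samples is the subject of replicable learning (Impagliazzo et al. 2022), where the general reduction from privacy has quadratic sample overhead (Bun et al. 2023). We need only approximate agreement and obtain it from a sample linear in $s$. The proof combines saddle-point stability (Zhang et al. 2021) with a localized PAC-Bayes argument in the style of Catoni (2007).

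## 3 Problem Setting

### Heterogeneous Federated Learning Setting

Inputs lie in $\mathcal X=\{0,1\}^D$, and there are $K\ge2$ labels. Examples follow an unknown distribution $\mu$ with input marginal $P$. We write $\operatorname{err}(h)=\mu(h(x)\ne y)$.

A public *library* $\mathcal G$ contains every classifier that a client might use. For example, it may contain all networks that fit in a file of $s$ bits. Client $i$ has a private nonempty class $H_i\subseteq\mathcal G$, such as all heads on its own frozen encoder.

The *dimension* of $H_i$ is the VC dimension of the family of graphs $\{(x,h(x)):x\in\mathcal X\}$, $h\in H_i$. For $K=2$ it is the usual VC dimension. It can be far smaller than $s$.

### Knowledge Transfer Setting

To measure the cost of teaching one client, we merge the server and all other clients into a single party.

- The **learner** holds a private class $H$, together with $n$ labeled examples and $u$ unlabeled inputs.
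- The **federation** holds $N$ labeled examples.

We set $w=\min\{u,N\}$. The parties may interact for any number of rounds, after which the learner outputs any classifier. A protocol has budget $B$ if the expected total number of bits exchanged is at most $B$ on every instance.

## 4 Methodology

Our protocol keeps the communication pattern of FedProto. Clients upload class prototypes, the server averages them class by class, and clients fit their models to the averages. The prototypes themselves are different: they are unnormalized class means of a random embedding under a synthetic distribution.

### Optimization Objective

The synthetic distribution must reproduce the disagreement rates between models, and it must vary little from one client's sample to another's.

For $g,g'\in\mathcal G$, let $T_k(g,g')$ be the set of inputs at which exactly one of $g,g'$ predicts $k$. Let $\mathcal T$ be the family of these sets, which includes $\emptyset$. For each index in $\mathcal J=\mathcal T\times\{+,-\}$, define

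$$
\ell_{T,+}(Q,P')=Q(T)-2P'(T),\qquad \ell_{T,-}(Q,P')=P'(T)-2Q(T).
$$

Put $S=2s+\ln(2K)$, so that $S\ge\ln|\mathcal J|$ when $|\mathcal G|\le 2^s$. Fix an accuracy parameter $\alpha\in(0,1/2]$. From the empirical distribution $\hat P_i$ of its unlabeled inputs, client $i$ computes

$$
Q_i=\arg\min_Q\Big\{\mathrm{KL}(Q\|\mathrm{Unif})+\frac DS\ln\Big(\frac1{|\mathcal J|}\sum_{j\in\mathcal J}e^{(S/\alpha)\ell_j(Q,\hat P_i)}\Big)\Big\}, \tag{1}
$$

where $Q$ ranges over distributions on $\mathcal X$. The minimizer is unique and has full support.

### Global Prototype Aggregation

Shared randomness supplies a matrix $R\in\mathbb R^{p\times\mathcal X}$ with independent $\mathcal N(0,1/p)$ entries and columns $R_x$. Client $i$ embeds $x$ as $f_i(x)=R_x/\sqrt{Q_i(x)}$. The prototype of class $k$ under a classifier $h$ is

$$
C_i^{(k)}(h)=\mathbb E_{x\sim Q_i}\big[\mathbf 1\{h(x)=k\}\,f_i(x)\big]\in\mathbb R^p. \tag{2}
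$$

For each class $k$, a fixed nonempty set $\mathcal N_k$ of clients acts as its sources. Each source $i$ has a trained classifier $g_i\in\mathcal G$. The global prototype is

$$
\bar C^{(k)}=\operatorname{rd}\Big(\frac1{|\mathcal N_k|}\sum_{i\in\mathcal N_k}\operatorname{rd}\big(C_i^{(k)}(g_i)\big)\Big). \tag{3}
$$

Here $\operatorname{rd}$ rounds each coordinate to the nearest multiple of $\sqrt{\alpha/p}$ in $[-1/\sqrt{\alpha p},\,1/\sqrt{\alpha p}]$. A rounded coordinate takes $O(\log(1/\alpha))$ bits.

### Local Model Update

Without looking at $R$, client $i$ chooses a maximal subset $H_i^\alpha\subseteq H_i$ whose members pairwise disagree with $Q_i$-probability greater than $\alpha$. It then outputs

$$
\hat h_i\in\arg\min_{h\in H_i^\alpha}\ \sum_{k=1}^K\big\|C_i^{(k)}(h)-\bar C^{(k)}\big\|_2^2. \tag{4}
$$

**Algorithm 1: One-round prototype exchange**

1. Each client computes $Q_i$ from its own inputs by Eq. (1).
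2. Each $i\in\mathcal N_k$ uploads $\operatorname{rd}(C_i^{(k)}(g_i))$.
3. The server broadcasts the prototypes in Eq. (3).
4. Each client selects its model by Eq. (4).

### Communication Analysis

Throughout, $C_0$ denotes a sufficiently large absolute constant, which may change between statements. We use the following assumptions.

**Assumption 1** (Bounded description length). *The library satisfies $|\mathcal G|\le2^s$, where $s\ge1$.*

**Assumption 2** (Bounded dimension). *Every private class has dimension at most $d$, where $d\ge1$.*

**Assumption 3** (Common distribution). *All labeled examples and unlabeled inputs are independent draws from $\mu$ and $P$, respectively. The parties share randomness that is independent of their data and models.*

We measure the quality of the sources only on the classes for which they are responsible:

$$
\xi=\sum_{k=1}^K\frac1{|\mathcal N_k|}\sum_{i\in\mathcal N_k}\mu\big(\mathbf 1\{g_i(x)=k\}\ne\mathbf 1\{y=k\}\big).
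$$

The classifiers $g_i$ may depend on the clients' data. If one classifier $g$ is the source for all classes, then $\xi=2\operatorname{err}(g)$.

**Theorem 1** (One-round prototype transfer). *Let Assumptions 1 to 3 hold, and let $0<\varepsilon\le1/2$. Suppose each client has*

$$u\ge C_0K^2(s+\log K)D/\varepsilon^2$$

*unlabeled inputs. For suitable $\alpha=\Theta(\varepsilon/K)$ and $p=O(d\log(K/\varepsilon))$, Algorithm 1 gives every client $i$ a model $\hat h_i\in H_i$ with*

$$
\mathbb E\operatorname{err}(\hat h_i)\le C_0\Big(\min_{h\in H_i}\operatorname{err}(h)+\mathbb E\xi\Big)+\varepsilon .
$$

*Each client sends and receives $O(Kd\log^2(K/\varepsilon))$ bits.*

The message length in Theorem 1 depends on neither the model size nor the input size. The price is an unlabeled sample larger than $s$. The remaining results show that a price of this kind is unavoidable. They concern the knowledge transfer setting under one more assumption.

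**Assumption 4** (Realizable binary labels). *The labels are $0$ and $1$, and some $h^*\in H$ has zero error.*

Let $\mathcal E(B)$ be the minimax expected error at budget $B$ under Assumptions 1 to 4. That is, we take the supremum over libraries, then the infimum over protocols, then the supremum over $(H,\mu)$. Ratios with denominator zero are read as infinite.

**Theorem 2** (Lower bound for all protocols). *There is an absolute constant $c\in(0,1)$ with the following property. Suppose that*

$$
d\ge3,\qquad s\le2^{cD},\qquad (d+n)D+B\le cs, \tag{5}
$$

*and put $\tau=\min\{1,s/w\}$. Then*

$$
\mathcal E(B)\ \ge\ c\,\tau\min\Big\{1,\frac{d}{\tau n+B/D}\Big\}.
$$

*The hard classes consist of linear heads on constant-depth ReLU encoders with $O(s)$ weights and at most $d$ outputs. If $w=u$, the bound holds even when the federation knows $\mu$ exactly. If $w=N$, it holds even when both parties know $P$ exactly.*

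Theorem 2 identifies two separate obstacles. A perfectly informed federation cannot make up for a learner with few inputs. Unlimited public unlabeled data cannot make up for a federation with few labels.

**Corollary 1** (Raw examples are optimal below the threshold). *If Eq. (5) holds and $w\le s$, then*

$$
\mathcal E(B)=\Theta\Big(\min\Big\{1,\frac d{n+\min\{N,B/D\}}\Big\}\Big).
$$

*This rate is attained by sending raw labeled examples.*

**Theorem 3** (Savings above the threshold). *Let Assumptions 1 to 4 hold, let $0<\varepsilon\le1/2$, and suppose $w\ge C_0s/\varepsilon$. An interactive protocol attains expected error at most $\varepsilon$ with budget*

$$
O\Big(\frac d\varepsilon\log\frac1\varepsilon\cdot\Big(1+\frac{sD}{\varepsilon w}\Big)\Big).
$$

In effect, the cost of one training example falls from $D$ bits to $O(1+sD/(\varepsilon w))$ bits. We can now describe the least budget $B^*=\inf\{B:\mathcal E(B)\le\varepsilon\}$.

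**Corollary 2** (The threshold). *There is an absolute constant $c'>0$ such that the following bounds hold whenever $d\ge3$, $\varepsilon\le c'$, $n\le c'd/\varepsilon$, $N\ge d/\varepsilon$ and $dD/\varepsilon\le s\le2^{c'D}$.*

| Sample size $w=\min\{u,N\}$ | Least budget $B^*$ |
|---|---|
| $w\le s$ | $\Theta(dD/\varepsilon)$ |
| $s\le w\le c's/\varepsilon$ | $\Omega\big((s/w)\,dD/\varepsilon\big)$ |
| $w\ge C_0s/\varepsilon$ | $O\big((d/\varepsilon)\log(1/\varepsilon)\,(1+sD/(\varepsilon w))\big)$ |
| $w\ge C_0sD/\varepsilon^2$ | $O(d\log^2(1/\varepsilon))$, with one message |

For fixed $\varepsilon$ in this range, $B^*/(dD)$ is bounded away from zero when $w\le s$. It tends to zero when $w/s$ and $D$ both tend to infinity. All proofs are in the Appendix.

## 5 Discussion

### Model Inference

The global prototypes depend on the receivers only through the bounds $s$ and $d$ and the public library. A client that joins later with a new architecture from that library can therefore reuse the stored prototypes. It needs enough unlabeled inputs, but no labels. If its own task has density at most $\beta$ with respect to $\mu$, its expected error on that task is at most $\beta$ times the bound in Theorem 1.

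### Communication Efficiency

The cost in Theorem 2 comes from keeping the encoder private. In the hard instances, the target differs from a labeling known to the learner on at most $d/3$ regions. A federation that knew both $\mu$ and the encoder could simply name those regions.

The benchmarks of Tan et al. (2022) give each client a few hundred examples, far fewer than the number of model parameters. Our worst-case bound does not contradict the gains measured there. It shows that, under Eq. (5) and with $w\le s$, a guarantee of beating raw data by more than a constant factor must use further structure, such as a shared backbone.

### Privacy and Limitations

An upload in Algorithm 1 reveals at most $O(Kd\log^2(K/\varepsilon))$ bits about its sender, which can be less than the length of one input. We do not claim differential privacy.

The upper bounds are information-theoretic, and evaluating Eqs. (1), (2) and (4) directly takes exponential time. They require a common input marginal, so they do not cover clients that see inputs from only a few classes. We also do not determine the full trade-off above the threshold. In particular, a factor $D/\varepsilon$ separates the end of the second row of Corollary 2 from the start of the fourth.

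## 6 Conclusion

Given a common input distribution, shared randomness and unbounded computation, short class prototypes can transfer knowledge between private architectures without public data. What this requires is samples that are large relative to the description length of the models. In the realizable range of Corollary 2, smaller samples leave no protocol better than sending raw data by more than a constant factor in the worst case. Efficient algorithms and heterogeneous input distributions remain open.

## Appendix: Proofs for the Communication Analysis

### Additional Notation and Cited Results

KL divergence is measured in nats, and entropy and mutual information in bits. Matrix norms are Frobenius norms. The norm of a function of a random variable is its $L^2$ norm. We use four published results.

**(F1)** (Haussler 1995). In a set system of VC dimension at most $d$, a subfamily whose pairwise symmetric differences have probability at least $\delta$ has at most $e(d+1)(2e/\delta)^d$ members.

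**(F2)** (Relative VC bound; see Li, Long, and Srinivasan 2001). Let $\alpha\le1/2$, and let $\hat Q$ be the empirical distribution of $r\ge C_0(d/\alpha)\ln(1/\alpha)$ independent draws from $Q$. With probability at least $1-\alpha$, every set $T$ in a given system of VC dimension at most $d$ satisfies $Q(T)\le2\hat Q(T)+\alpha$.

**(F3)** (Haussler, Littlestone, and Warmuth 1994). A class of VC dimension at most $d$ can be learned from $r$ realizable examples with expected error at most $d/(r+1)$.

**(F4)** (Braverman and Rao 2011, Theorem 2.1). Suppose a sender knows $Q$ and a receiver knows $Q'$, both on a finite set. There is a public-coin protocol in which the sender outputs a draw from $Q$ and the receiver outputs the same element with probability at least $1-\alpha$. Its expected communication is $O(\mathrm{KL}(Q\|Q')+\log(1/\alpha)+1)$.

### Key Lemmas

**Lemma 1** (Agreement without communication). *Let $u\ge64S/\alpha$. Let $Q,Q'$ be computed by Eq. (1) from two independent samples of size $u$ from $P$.*

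*(a) There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le6\alpha$ such that, for all $T\in\mathcal T$,*

$$Q(T)\le4P(T)+\zeta,\qquad P(T)\le4Q(T)+\zeta .$$

*(b) $\mathbb E\,\mathrm{KL}(Q\|Q')\le256\,SD/(\alpha u)$.*

*Proof.* Let $\hat P$ be the first empirical distribution. For distributions $\tilde Q$ on $\mathcal X$ and $\tilde\nu$ on $\mathcal J$, define

$$
\Psi(\tilde Q,\tilde\nu)=\mathrm{KL}(\tilde Q\|\mathrm{Unif})+\frac D\alpha\langle\tilde\nu,\ell(\tilde Q,\hat P)\rangle-\frac DS\mathrm{KL}(\tilde\nu\|\mathrm{Unif}).
$$

This function is continuous, strictly convex in $\tilde Q$ and strictly concave in $\tilde\nu$. Its maximum over $\tilde\nu$ is the objective in Eq. (1). It therefore has a unique saddle point $(Q,\nu)$. Primes will denote the same objects for the second sample.

For $j=(T,\pm)$, put $m_j=P(T)$ and $\Delta_j=\ell_j(\tilde Q,\hat P)-\ell_j(\tilde Q,P)$. The variable $\Delta_j$ equals $\hat P(T)-P(T)$ multiplied by $-2$ or by $1$. It has mean zero and does not depend on $\tilde Q$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

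$$
\mathbb Ee^{\gamma\Delta_j}\le e^{4\gamma^2m_j/u}\qquad\text{for }|\gamma|\le u/2. \tag{6}
$$

Both weighted divergence terms in $\Psi$ lie in $[0,D]$, and $\ell_j(P,\hat P)=\Delta_j-m_j$. The saddle inequality $\Psi(Q,\delta_j)\le\Psi(P,\nu)$, where $\delta_j$ is the point mass at $j$, thus gives

$$
\ell_j(Q,\hat P)\le2\alpha+\langle\nu,\Delta-m\rangle\qquad\text{for every }j. \tag{7}
$$

*Part (a).* Let $\zeta_0=\max_j(|\Delta_j|-m_j/2)$, which is nonnegative because $\emptyset\in\mathcal T$. Eq. (6) with $\gamma=\pm u/8$ gives $\mathbb Ee^{u\zeta_0/8}\le2|\mathcal J|$. Hence $\mathbb E\zeta_0\le16S/u\le\alpha/2$. By Eq. (7),

$$\ell_j(Q,P)=\ell_j(Q,\hat P)-\Delta_j\le2\alpha+2\zeta_0+m_j/2 .$$

The two signs give the two claimed inequalities with $\zeta=4\alpha+4\zeta_0$.

*Part (b).* The distribution $Q'$ minimizes $\Psi'(\cdot,\nu')$, which is a KL divergence plus an affine function. Therefore

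$$\Psi'(Q,\nu')=\Psi'(Q',\nu')+\mathrm{KL}(Q\|Q').$$

In the same way, $\Psi'(Q',\nu)=\Psi'(Q',\nu')-(D/S)\mathrm{KL}(\nu\|\nu')$. Subtract these identities. Using $\Psi(Q,\nu')\le\Psi(Q',\nu)$ and $(\Psi'-\Psi)(\tilde Q,\tilde\nu)=(D/\alpha)\langle\tilde\nu,\Delta'-\Delta\rangle$, we obtain

$$
\mathrm{KL}(Q\|Q')+\frac DS\mathrm{KL}(\nu\|\nu')\le\frac D\alpha\langle\nu-\nu',\Delta-\Delta'\rangle .
$$

Put $\chi=\mathbb E\langle\nu,\Delta\rangle$. The cross terms have mean zero by independence, so

$$
\mathbb E\,\mathrm{KL}(Q\|Q')\le2D\chi/\alpha,\qquad \mathbb E\,\mathrm{KL}(\nu\|\nu')\le2S\chi/\alpha. \tag{8}
$$

It remains to bound $\chi$. Take $\gamma=4S/\alpha\le u/16$ and $\varphi_j=\gamma\Delta_j-4\gamma^2m_j/u$. The Gibbs variational inequality states that

$$\langle\nu,\varphi\rangle\le\mathrm{KL}(\nu\|\nu')+\ln\langle\nu',e^{\varphi}\rangle .$$

Since $\nu'$ is independent of $\Delta$, Eq. (6) and Jensen's inequality show that the last term has nonpositive mean. With Eq. (8), this gives

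$$\gamma\chi-\frac{4\gamma^2}u\,\mathbb E\langle\nu,m\rangle\le\frac{\gamma\chi}2 .$$

Eq. (7) at $T=\emptyset$ gives $\mathbb E\langle\nu,m\rangle\le2\alpha+\chi$. Hence

$$\chi/2\le(4\gamma/u)(2\alpha+\chi)\le32S/u+\chi/4 .$$

Thus $\chi\le128S/u$, and Eq. (8) completes the proof. ∎

The next two lemmas serve the lower bound. Fix an integer $t\ge2$ and let $\mathbb F=\mathbb F_2^{4t}$. A *block experiment* starts from finite random variables $(\omega,\omega')$. The first determines a possibly empty affine subspace $V\subseteq\mathbb F$, and the second determines a set $U\subseteq\mathbb F$. We require

$$
\Pr(x\in V\mid\omega')\le2^{-t}\ \text{ for }x\notin U,\qquad \Pr(x\in U\mid\omega)\le2^{-t}\ \text{ for }x\in V. \tag{9}
$$

Let $b:\mathbb F\to\mathbb F_2$ be an independent, uniformly random affine function. Given a bit $z$, the experiment gives $(\omega,(b+z)|_V)$ to one party and $(\omega',b)$ to the other.

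**Lemma 2** (Spectral bound). *Run any finite number of independent block experiments, not necessarily identically distributed, with the same bit $z$. Let $\rho_z$ be the law of the two parties' inputs $(\mathsf X,\mathsf Y)$. Then $\rho_0$ and $\rho_1$ have the same marginals, and all real functions $f(\mathsf X)$, $g(\mathsf Y)$ satisfy*

$$
|\mathbb E_{\rho_0}[fg]-\mathbb E_{\rho_1}[fg]|\le\lambda\|f\|\,\|g\|,\qquad\lambda=4\cdot2^{-t/2}. \tag{10}
$$

*Proof.* The marginals agree because $b+1$ has the same law as $b$.

First consider one experiment. Call a function of either input *even* or *odd* according to whether it is preserved or negated when $1$ is added to the affine function in that input. This splits each $L^2$ space orthogonally. The law $\rho_0$ is invariant under adding $1$ on both sides, so an even function and an odd function have product of mean zero.

The odd characters of the group of affine functions on $V$ are exactly the evaluations at the points of $V$. Thus, under $\rho_0$, odd functions have expansions

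$$f=\sum_{x\in V}\hat f(\omega,x)(-1)^{b(x)},\qquad g=\sum_{x\in\mathbb F}\hat g(\omega',x)(-1)^{b(x)},$$

and $\mathbb E_{\rho_0}[fg]=\mathbb E\sum_{x\in V}\hat f(\omega,x)\hat g(\omega',x)$. Split the sum according to whether $x\in U$. Cauchy–Schwarz, Parseval and Eq. (9) give

$$
|\mathbb E_{\rho_0}[fg]|\le\|f\|\Big(\mathbb E\sum_{x\in V\setminus U}\hat g^2\Big)^{1/2}+\Big(\mathbb E\sum_{x\in V\cap U}\hat f^2\Big)^{1/2}\|g\|\le\frac\lambda2\|f\|\,\|g\| .
$$

On even functions, the same bilinear form has norm at most $1$.

For several experiments, decompose $f=\sum_Af_A$ and $g=\sum_Ag_A$, where component $A$ is odd in the experiments of $A$ and even in the others. Components with different index sets do not interact. Changing $z$ multiplies the $A$ term by $(-1)^{|A|}$. Operator norms multiply under tensor products, so that term has absolute value at most $(\lambda/2)^{|A|}\|f_A\|\|g_A\|$. Since $\lambda/2\le1$, the left side of Eq. (10) is at most

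$$\lambda\sum_{|A|\text{ odd}}\|f_A\|\|g_A\|\le\lambda\|f\|\|g\|. \qquad\blacksquare$$

**Lemma 3** (Information under one hypothesis). *Let $\rho_0,\rho_1$ be laws of $(\mathsf X,\mathsf Y)$ on a finite set that have the same marginals and satisfy the inequality in Eq. (10) for some $\lambda$. Consider a private-coin protocol with transcript $\Pi$, after which the holder of $\mathsf Y$ outputs a bit $O$. Let*

$$I=I(\Pi;\mathsf X\mid\mathsf Y)+I(\Pi;\mathsf Y\mid\mathsf X),$$

*computed under $\rho_0$. Then, for every $\kappa>0$,*

$$
\Pr_{\rho_0}(O=1)-\Pr_{\rho_1}(O=1)\le\frac{I+2}\kappa+7\lambda\,2^{\kappa/2}.
$$

*Proof.* Fix a transcript $\pi$. By the rectangle property, there are functions $f\ge0$ and $0\le\tilde g\le g$ with

$$\Pr(\pi\mid\mathsf X,\mathsf Y)=f(\mathsf X)g(\mathsf Y),\qquad\Pr(\pi,O=1\mid\mathsf X,\mathsf Y)=f(\mathsf X)\tilde g(\mathsf Y).$$

Put $\bar f(\mathsf Y)=\mathbb E_{\rho_0}[f\mid\mathsf Y]$ and $\bar g(\mathsf X)=\mathbb E_{\rho_0}[g\mid\mathsf X]$. Define $\sigma(\mathsf X)=f/\bar g$ and $\sigma'(\mathsf Y)=g/\bar f$ wherever numerator and denominator are positive. Under $\rho_0$, both are almost surely defined at the realized transcript.

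We have

$$\log_2(\sigma\sigma')=\log_2(f/\bar f)+\log_2(g/\bar g).$$

The two summands are log-likelihood ratios with means $I(\Pi;\mathsf X\mid\mathsf Y)$ and $I(\Pi;\mathsf Y\mid\mathsf X)$. The negative part of each has mean at most $\sup_{0<y<1}y\log_2(1/y)\le1$. Markov's inequality gives

$$
\Pr_{\rho_0}(\sigma\sigma'>2^\kappa)\le(I+2)/\kappa. \tag{11}
$$

For the fixed $\pi$ and integers $i,j$, let

$$f_i=f\,\mathbf 1\{2^{i-1}<\sigma\le2^i\},\qquad g_j=\tilde g\,\mathbf 1\{2^{j-1}<\sigma'\le2^j\}.$$

Put $a_i=\mathbb E[f_i\bar g]$ and $a'_j=\mathbb E[g_j\bar f]$. Then $\|f_i\|^2\le2^ia_i$ and $\|g_j\|^2\le2^ja'_j$. Each of $\sum_ia_i$ and $\sum_ja'_j$ is at most $\Pr_{\rho_0}(\pi)$. The pairs with $i+j<\kappa+2$ cover the event $\sigma\sigma'\le2^\kappa$. Hence

$$
\begin{aligned}
\Pr_{\rho_1}(\pi,O=1)&\ge\sum_{i+j<\kappa+2}\mathbb E_{\rho_1}[f_ig_j]\\
&\overset{(a)}\ge\Pr_{\rho_0}(\pi,O=1,\sigma\sigma'\le2^\kappa)-\lambda\sum_{r<\kappa+2}2^{r/2}\sum_i\sqrt{a_ia'_{r-i}}\\
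&\overset{(b)}\ge\Pr_{\rho_0}(\pi,O=1,\sigma\sigma'\le2^\kappa)-7\lambda2^{\kappa/2}\Pr_{\rho_0}(\pi).
\end{aligned}
$$

Step (a) uses Eq. (10). Step (b) uses Cauchy–Schwarz and sums a geometric series over the integers $r$. Summing over $\pi$ and applying Eq. (11) proves the lemma. ∎

### Completing the Proof of Theorem 1

Fix a receiver, index it by $0$, and let $h^*$ minimize the error over $H_0$. Take $\alpha$ to be a sufficiently small constant multiple of $\varepsilon/K$. The hypothesis on $u$ then gives $u\ge256SD/\alpha^2$.

Let $\zeta$ be the variable of Lemma 1(a) for $Q_0$. Put $\eta_i=\|\sqrt{Q_i}-\sqrt{Q_0}\|_2$. Since $\eta_i^2\le\mathrm{KL}(Q_i\|Q_0)$, Lemma 1(b) gives $\mathbb E\eta_i^2\le\alpha$.

Define matrices in $\mathbb R^{\mathcal X\times K}$ by

$$
\Phi(h)_{x,k}=\sqrt{Q_0(x)}\,\mathbf 1\{h(x)=k\},\qquad W_{x,k}=\frac1{|\mathcal N_k|}\sum_{i\in\mathcal N_k}\sqrt{Q_i(x)}\,\mathbf 1\{g_i(x)=k\}.
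$$

The receiver's prototypes for $h$ are the columns of $R\Phi(h)$. The global prototypes are the columns of $RW+\Xi$, where $\Xi$ is the rounding error. Also,

$$
\|\Phi(h)-\Phi(h')\|^2=\sum_kQ_0(T_k(h,h'))=2Q_0(h\ne h'). \tag{12}
$$

**Rounding.** Given the data and models, each coordinate $Z$ of an unrounded upload is centered Gaussian with variance at most $1/p$. Its mean squared rounding error is at most

$$\alpha/p+\mathbb E\big[Z^2\mathbf 1\{Z^2>1/(\alpha p)\}\big]\le\alpha/p+\alpha p\,\mathbb EZ^4\le4\alpha/p .$$

Averaging preserves this bound. The second rounding moves each coordinate by at most $\sqrt{\alpha/p}$. Thus $\mathbb E\|\Xi\|^2\le10K\alpha$.

**The best model is close to the target.** By convexity and Lemma 1(a),

$$
\begin{aligned}
\|\Phi(h^*)-W\|^2&\le\sum_k\frac1{|\mathcal N_k|}\sum_{i\in\mathcal N_k}\big(2Q_0(T_k(h^*,g_i))+2\eta_i^2\big)\\
&\le\sum_k\frac1{|\mathcal N_k|}\sum_{i\in\mathcal N_k}\big(8P(T_k(h^*,g_i))+2\zeta+2\eta_i^2\big).
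\end{aligned}
$$

Comparing both $h^*$ and $g_i$ with the true label gives

$$
\mathbb E\|\Phi(h^*)-W\|^2\le16\operatorname{err}(h^*)+8\,\mathbb E\xi+14K\alpha. \tag{13}
$$

**Prototypes preserve distances.** Apply (F1) to the graphs of the classifiers, with measure $Q_0\times\mathrm{Unif}$. This gives $|H_0^\alpha|\le e(d+1)(eK/\alpha)^d$.

For a fixed nonzero matrix $A$, the singular value decomposition shows that $\|RA\|^2/\|A\|^2$ is a convex combination of $\chi^2_p/p$ variables. By Jensen's inequality, it obeys the Chernoff bounds for one such variable. So $\|RA\|/\|A\|\in[1/2,3/2]$ except with probability $2e^{-\Omega(p)}$.

The matrix $R$ is independent of $\Phi$, $W$ and $H_0^\alpha$. For a suitable $p=O(d\log(K/\alpha))$, the estimate therefore holds for all $A=\Phi(h)-W$ with $h\in H_0^\alpha$, except with probability $\alpha$.

**Conclusion.** By maximality, some $h^\circ\in H_0^\alpha$ has $Q_0(h^\circ\ne h^*)\le\alpha$. On the event above, Eq. (4) implies

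$$\tfrac12\|\Phi(\hat h_0)-W\|\le\tfrac32\|\Phi(h^\circ)-W\|+2\|\Xi\| .$$

The triangle inequality and Eq. (12) then give

$$
\|\Phi(\hat h_0)-\Phi(h^*)\|\le4\|\Phi(h^*)-W\|+3\sqrt{2\alpha}+4\|\Xi\| .
$$

By Lemma 1(a) and Eq. (12),

$$P(\hat h_0\ne h^*)=\tfrac12\sum_kP(T_k(\hat h_0,h^*))\le2\|\Phi(\hat h_0)-\Phi(h^*)\|^2+K\zeta/2 .$$

Take expectations, use Eq. (13), and add $\alpha$ for the exceptional event. We obtain

$$\mathbb E\operatorname{err}(\hat h_0)=O\big(\operatorname{err}(h^*)+\mathbb E\xi+K\alpha\big),$$

which is the claimed bound by the choice of $\alpha$. Each client sends and receives at most $Kp$ rounded coordinates. ∎

### Completing the Proof of Theorem 2 and Corollary 1

We treat two cases together. In **Case 1**, $w=u$ and the federation knows $\mu$, so it can draw its own examples. In **Case 2**, $w=N$ and both parties know $P$. In both cases we reveal the learner's $n$ labeled examples to the federation. We construct a random instance on which every protocol has large average error.

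**The library.** Set

$$t=\lfloor D/8\rfloor,\qquad M=\lfloor s/(4t+1)\rfloor,\qquad d_0=\lfloor d/3\rfloor,\qquad\tau_0=\tau/120 .$$

For small enough $c$, Eq. (5) makes $t$ as large as we need and gives $s2^{-t}\le1/16$ and $M\ge s/(10t)$.

Write an input as $(a,v)$ with $v\in\mathbb F=\mathbb F_2^{4t}$, and call $a$ its *block*. There are more than $M$ blocks. Let $\mathcal G$ consist of the functions that are affine in $v$ on each of the first $M$ blocks and zero elsewhere. Then $|\mathcal G|\le2^s$. Put

$$
J=\max\Big\{1,\Big\lceil\frac{16\tau_0n+64B/t}{d_0}\Big\rceil\Big\},\qquad q=d_0J,\qquad L=\lfloor M/q\rfloor .
$$

Eq. (5) gives $q\le M$, so $qL\ge M/2$. Divide the first $qL$ blocks into $q$ *cells* of $L$ blocks each. Arrange the cells in $d_0$ *groups* of $J$ cells each.

**The private class.** For each of these blocks, draw an independent uniform affine function $b_a:\mathbb F\to\mathbb F_2$. If $a$ lies in cell $j$ of group $k$, define

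$$\phi(a,v)=(-1)^{b_a(v)}\,\mathbf e_k\otimes(1,j,j^2)\in\mathbb R^{3d_0},$$

where $\mathbf e_k$ is the $k$-th standard basis vector. Set $\phi=0$ on all other blocks. Let $H$ consist of the classifiers $\mathbf 1\{\langle\theta,\phi\rangle<0\}$. Its VC dimension is at most $d$. On each block, such a classifier equals $b_a$, $b_a+1$ or $0$, so $H\subseteq\mathcal G$.

A constant-depth ReLU network computes $\phi$ with $O(MD)=O(s)$ weights. It forms the indicators of the blocks, looks up the coefficients of $b_a$, and multiplies them by the bits of $v$. It then computes the parity of their sum by a piecewise linear function and combines this bit with the block indicators.

**The distribution.** Each cell $i$ has a bit $z_i$. Independently for each group, with probability $1/2$ all its bits are zero, and we call the group *empty*. Otherwise exactly one uniformly chosen bit in the group is one.

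In cell $i$, the label of $(a,v)$ is $b_a(v)+z_i$. This labeling belongs to $H$. Indeed, use the polynomial $1$ in an empty group and $(j-j_0)^2-1/2$ in a group whose selected cell is $j_0$.

The marginal $P$ puts mass $1-\tau_0$ on a fixed point outside the cells, labeled $0$. With the remaining probability, it picks one of the $qL$ blocks uniformly and then draws $v$ as follows.

- In Case 1, $v$ is uniform on an affine subspace $V_a\subset\mathbb F$ of dimension $2t$. These subspaces are drawn independently and uniformly as part of the instance.
- In Case 2, $v$ is uniform on $\mathbb F$.

For the analysis, give the learner one fresh test input $x_i$ from each cell $i$. The protocol does not use these inputs.

**Clean cells.** The *allocation* records the block of each input given to the learner and, in Case 2, of each of the federation's examples. It is independent of $z$. Call a cell *clean* if it contains none of the $n$ labeled examples and each of its blocks contains fewer than $t$ of the $w$ relevant samples. These are the learner's unlabeled inputs in Case 1 and the federation's examples in Case 2.

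The number of relevant samples in a block is binomial with mean

$$\frac{\tau_0w}{qL}\le\frac{20t\,\tau_0w}s\le\frac t6 .$$

It reaches $t$ with probability at most $(e/6)^t\le2^{-t}$. So a cell fails to be clean with probability at most $\tau_0n/q+L2^{-t}\le1/8$.

Let $\mathsf X_i$ and $\mathsf Y_i$ be the federation's and the learner's information within cell $i$. The latter includes the functions $b_a$ and the test input. Given the allocation, a clean cell consists of $L$ independent block experiments with the common bit $z_i$. We verify Eq. (9) in each case.

- In Case 1, take $\omega=V=V_a$. Let $\omega'$ list the learner's at most $t$ points in the block, and let $U$ be their affine hull. Given $\omega'$, the subspace $V$ is uniform among those containing $U$. For $x\notin U$, symmetry gives
$$\Pr(x\in V\mid\omega')=\frac{|V|-|U|}{|\mathbb F|-|U|}\le2^{-2t}.$$
For $x\in V$, symmetry gives $\Pr(x\in U\mid\omega)=\mathbb E|U|/|V|\le2^{-t}$.
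- In Case 2, let $\omega$ list the federation's points in the block, and let $V$ be their affine hull. Knowing their labels is equivalent to knowing $(b_a+z_i)|_V$. Let $\omega'$ list the learner's points and take $U=\emptyset$. The two lists are independent, so $\Pr(x\in V\mid\omega')=\mathbb E|V|/|\mathbb F|\le2^{-3t}$.

**Dividing the information among the cells.** Let $\Lambda$ consist of the allocation, the vector $z$ and the public coins. Given $\Lambda$, the pairs $(\mathsf X_i,\mathsf Y_i)$ are independent. Put $\Gamma_i=(\mathsf X_{<i},\mathsf Y_{>i})$ and

$$
I_i=I(\Pi;\mathsf X_i\mid\mathsf Y_i,\Gamma_i,\Lambda)+I(\Pi;\mathsf Y_i\mid\mathsf X_i,\Gamma_i,\Lambda).
$$

By independence, the first term is at most $I(\Pi;\mathsf X_i\mid\mathsf X_{<i},\mathsf Y,\Lambda)$. By the chain rule, these bounds sum to $I(\Pi;\mathsf X\mid\mathsf Y,\Lambda)$. This is at most the entropy of $\Pi$ given the public coins, which is at most $B$ because transcripts are prefix-free. The second terms are handled in the reverse order. Hence $\sum_iI_i\le2B$.

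Let $I_i^0$ be the same quantity conditioned on the group of $i$ being empty. This event is determined by $\Lambda$ and has probability $1/2$, so

$$
\sum_iI_i^0\le4B. \tag{14}
$$

**One cell.** Let $e_i^0$ be the probability of misclassifying $x_i$ given that the group of $i$ is empty. Let $e_i^1$ be that probability given $z_i=1$. The other bits $z_{-i}$ have the same law under these two conditions.

Fix $z_{-i}$, the public coins, $\Gamma_i$, and an allocation for which cell $i$ is clean. The federation can privately sample $\mathsf X_{>i}$ given $\mathsf Y_{>i}$. The learner can privately sample $\mathsf Y_{<i}$ given $\mathsf X_{<i}$. This turns the learning protocol into a private-coin protocol on $(\mathsf X_i,\mathsf Y_i)$ that does not depend on $z_i$.

Write $x_i=(a,v)$, and let $O=1$ if the learner predicts $b_a(v)$ at $x_i$. The prediction is wrong exactly when $O=z_i$. Apply Lemmas 2 and 3 with $\kappa=t/2$, and average over the fixed variables. This gives

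$$
e_i^0+e_i^1\ge\frac78-\frac{2(I_i^0+2)}t-28\cdot2^{-t/4}.
$$

By Eq. (14), the bound $q\ge64B/t$, and the size of $t$,

$$
\frac1q\sum_i(e_i^0+e_i^1)\ge\frac78-\frac18-\frac4t-28\cdot2^{-t/4}\ge\frac12 .
$$

**The total error.** Each cell has mass $\tau_0/q$. Its group is empty with probability $1/2$, and its bit is one with probability $1/(2J)$. The average error of the protocol is therefore at least

$$
\frac{\tau_0}q\sum_i\Big(\frac{e_i^0}2+\frac{e_i^1}{2J}\Big)\ge\frac{\tau_0}{4J}\ge c\,\tau\min\Big\{1,\frac d{\tau n+B/D}\Big\}.
$$

Some instance has at least this expected error, which proves Theorem 2.

For Corollary 1, the upper bound follows from (F3) after sending $\min\{N,\lfloor B/(D+1)\rfloor\}$ examples. For the lower bound, we may replace $B$ by $\min\{B,N(D+1)\}$, since the federation can send its whole sample and let the learner simulate any protocol. Now apply Theorem 2 with $\tau=1$. ∎

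### Completing the Proof of Theorem 3 and Corollary 2

Let $\alpha$ be a sufficiently small constant multiple of $\varepsilon$. The hypothesis gives $w\ge64S/\alpha$.

The federation chooses $g\in\mathcal G$ consistent with its examples. A union bound gives $\Pr(\operatorname{err}(g)>\delta)\le2^se^{-\delta N}$, so

$$
\mathbb E\operatorname{err}(g)\le(s+1)/N\le\alpha. \tag{15}
$$

The federation and the learner compute $Q$ and $Q'$, respectively, by Eq. (1) from $w$ inputs each. They apply (F4) to $Q^{\otimes r}$ and $Q'^{\otimes r}$, where $r=\lceil C_0(d/\alpha)\ln(1/\alpha)\rceil$. The federation then sends the values of $g$ at the $r$ points. KL divergence is additive over products, so Lemma 1(b) bounds the expected communication by

$$O\big(r\,\mathbb E\,\mathrm{KL}(Q\|Q')+r\big)=O\Big(r\Big(1+\frac{sD}{\alpha w}\Big)\Big).$$

The learner outputs a classifier in $H$ with the fewest disagreements with these labels. Except with probability $\alpha$, this equals the classifier $\hat h$ that it would compute from the federation's points.

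Let $\hat Q$ be the empirical distribution of those points. By the choice of $\hat h$,

$$\hat Q(\hat h\ne h^*)\le2\hat Q(g\ne h^*).$$

Given the data, the points are independent draws from $Q$. Applying (F2) to the sets $\{h\ne h^*\}$, $h\in H$, gives

$$
\mathbb E\,Q(\hat h\ne h^*)\le4\,\mathbb E\,Q(g\ne h^*)+2\alpha .
$$

For binary labels, all disagreement sets of members of $\mathcal G$ belong to $\mathcal T$. Lemma 1(a) and Eq. (15) give $\mathbb E\,Q(g\ne h^*)\le10\alpha$. A second use of Lemma 1(a) gives $\mathbb E\operatorname{err}(\hat h)=O(\alpha)$. This proves Theorem 3.

For Corollary 2, take $c'=c/4$ with $c$ from Theorem 2. Suppose $w\le c's/\varepsilon$, which includes the case $w\le s$. Then $\tau\ge\varepsilon/c'$. If $B\le c'\tau dD/\varepsilon$, we have

$$(d+n)D+B\le3c'dD/\varepsilon\le cs,$$

so Theorem 2 applies and yields

$$
\mathcal E(B)\ge c\min\Big\{\tau,\frac d{n+B/(\tau D)}\Big\}\ge\frac{c\,\varepsilon}{2c'}=2\varepsilon .
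$$

This proves the lower bounds in the first two rows. Sending $\lceil d/\varepsilon\rceil$ examples and using (F3) gives the upper bound in the first row. The third row is Theorem 3.

For the fourth row, apply Theorem 1 with $K=2$, accuracy $\varepsilon/2$ and $w$ inputs per party. The federation is the only source and uses the consistent classifier $g$. By Eq. (15), $\mathbb E\xi\le2(s+1)/N$, so the expected error is at most $\varepsilon$ once the constant in the bound on $w$ is large enough. The federation sends a single message of $O(d\log^2(1/\varepsilon))$ bits. ∎
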